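# Smooth and Sparse Argmax on Every Polytope: a Scaled Projection Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization layers tend to be either sparse with kinks, or smooth and dense. Sander et al. (2023) proposed $p$-norm regularization to obtain both properties for top-$k$. We show that both can be obtained for every linear program, at every cost vector and with no nondegeneracy assumption, provided that all slack variables are regularized. On any nonempty polyhedron $\{y\ge0:Ay=b\}$ and for $1<p<2$, the regularized solution is as smooth in the cost as the scalar function $\max(t,0)^{1/(p-1)}$. On polytopes, a different separable regularizer gives an infinitely differentiable operator whose output always solves a nearby linear program exactly.

For each fixed order, our derivative bounds are polynomial in the dimension and in the circuit imbalance of $A$, which equals one for top-$k$, optimal transport and network flows. In the worst case, no operator with the same sparsity guarantee avoids a polynomial dependence on this quantity. As a consequence of the upper bounds, we remove the kinks of smooth, strongly convex layers with fixed linear constraints, leaving them unchanged wherever strict complementarity holds with a margin. Finally, for submodular base polytopes, we obtain a sparse operator of any fixed order of smoothness that can be evaluated exactly in deterministic polynomial time.

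## 1. Introduction

Many discrete operations used inside neural networks are linear programs (LPs). Selecting $k$ experts, matching two sets of tokens, aligning two sequences and choosing a spanning tree all amount to maximizing $\langle x,y\rangle$ over a polytope. The solution is piecewise constant in $x$, so it has to be relaxed for gradient-based training. A relaxation should be *differentiable*, so that gradients vary continuously. It should also be *sparse*, so that rejected experts or edges get weight exactly zero.

However, the standard general-purpose relaxations offer only one of these properties. Quadratic regularization is sparse, but its Jacobian jumps when the support changes. Entropies and barriers are smooth, but never reach the boundary of the polytope. Sander et al. (2023) proposed $p$-norms with $1<p<2$ as a way to get both on the permutahedron.

The obstacle to a general theory is degeneracy. A sparse solution can have fewer nonzero coordinates than there are constraints. The optimality system is then singular, and the implicit function theorem does not apply. For assignments, this happens at every permutation matrix, which is precisely the kind of output that a sparse operator is meant to produce.

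We show that degeneracy causes no loss of smoothness when the regularizer is suitably flat. Our contributions are as follows.

- After discussing related work in §2, we observe in §3 that the $p$-norm top-$k$ mask of Sander et al. has a kink, already for $n=3$ and $k=2$. The cause is that the slacks $1-y_i$ are not regularized.
- In §4, we prove our main result: on every polyhedron in standard form, the regularized argmax inherits the full Hölder smoothness of any flat activation (Theorem 1). This gives the sharp order for $p$-norms, and a sparse $C^\infty$ operator on every polytope.
- We show that the dependence of our bounds on conditioning is unavoidable, up to its exponent, for any operator with our sparsity guarantee (Theorem 2).
- We extend the construction to smooth, strongly convex programs and strongly monotone equilibria with fixed linear constraints. The trade-off between error and smoothness is of optimal order (Theorem 3).
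- In §5, we discuss computation and treat submodular base polytopes, which may have exponentially many facets. There, noise of constant dimension $m\ge2$ gives a sparse $C^{m-1,1}$ operator that can be evaluated exactly in polynomial time (Theorem 4).

All proofs are in Appendix A.

## 2. Related work

**Optimization layers.** Implicit differentiation of convex programs (Amos & Kolter, 2017; Agrawal et al., 2019) rests on nonsingularity conditions such as those of Fiacco (1976). Quadratic regularization gives sparse, piecewise affine operators (Niculae et al., 2018; Blondel et al., 2018; 2020). Entropies, barriers and other Legendre regularizers give smooth operators with values in the relative interior (Cuturi, 2013; Mandi & Guns, 2020; Lin et al., 2026). Pfrommer et al. (2023) study the trade-off between error and smoothness for barriers.

**Differentiable and sparse operators.** On the simplex, entmax has both properties (Peters et al., 2019). Its single constraint is never degenerate. Nesting such operators in a dynamic program (Mensch & Blondel, 2018) gives sparse and differentiable knapsack and top-$k$ operators, at the price of permutation equivariance (Vivier-Ardisson et al., 2026).

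The closest works are Sander et al. (2023), from whom we take the use of $p$-norms, and Paulus et al. (2026), who use $p$-norm relaxations for sorting and transport and give a smoothness theorem in that setting. Both concern particular polytopes. We claim no novelty in cases where the implicit function theorem applies, such as transport plans with connected support.

**Smoothness of partial minima.** Minimizing a smooth convex function over some of its variables can destroy smoothness (Kiselman, 1986). Holmes & Kripke (1968) studied the regularity of best approximation, including in $\ell_p$ norms. Our proof uses two existing tools: the boundedness of scaled projections (Dikin, 1974; Stewart, 1989; Todd, 1990; Ben-Tal & Teboulle, 1990), and the flatness classes of Ray & Schmidt-Hieber (2017). The new step is an induction that controls all higher derivatives at degenerate points.

**Perturbation.** Perturbed optimizers (Berthet et al., 2020) are defined by high-dimensional integrals and estimated by sampling. Theorem 4 replaces these integrals by ones of constant dimension. Its mechanism, that directions in general position produce smoothness, comes from spline theory (de Boor et al., 1993).

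## 3. Background

**Notation.** Scalar functions act on vectors coordinate-wise, and $t_+=\max(t,0)$. The class $C^{N,\alpha}$ consists of the $C^N$ maps whose $N$-th derivative is $\alpha$-Hölder. Derivatives are measured in the operator norm induced by $\|\cdot\|_\infty$.

**Standard form.** We consider a nonempty polyhedron
$$P=\{y\in\mathbb R^n: Ay=b,\ y\ge0\},$$
where $A$ has full row rank. We make no other assumption on $P$, not even strict feasibility. Every polytope takes this form after a translation and the addition of slack variables.

The *circuit imbalance* $\kappa\ge1$ is the largest absolute value of an entry of $A_B^{-1}A$, over all column bases $B$ (Ekbatani et al., 2022). It equals $1$ when $A$ is totally unimodular, as it is for top-$k$, assignment, transport and flows. We write
$$\Lambda=1+n\kappa .$$

**Sparsity.** We use a definition that makes sense on any polytope.

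> **Definition 1** (Sparse operator). A map $y:\mathbb R^n\to P$ is *$\lambda$-sparse* if, for every $x$, there is an $x'$ with $\|x'-x\|_\infty\le\lambda$ such that $y(x)$ maximizes $\langle x',\cdot\rangle$ over $P$.

Thus $y_i(x)$ is exactly zero if no LP with cost within $\lambda$ of $x$ has a solution using coordinate $i$. If one vertex is the unique solution of all these LPs, then $y(x)$ is that vertex.

**A kink in the top-$k$ mask.** Sander et al. describe their operator with $1<p<2$ as differentiable everywhere. Their regularizer does smooth the transition at $y_i=0$, but it need not smooth the one at $y_i=1$.

> **Proposition 1** (Unregularized slacks). For every $p\in(1,2]$, the maximizer of $\langle x,y\rangle-\frac1p\|y\|_p^p$ over $\{y\in[0,1]^3: y_1+y_2+y_3=2\}$ is not differentiable at $x=(1,2^{1-p},2^{1-p})$.

See Appendix A.1 for the computation.

## 4. Proposed framework

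**Activations and regularizers.** An *activation* is a continuous function $\psi:\mathbb R\to\mathbb R_+$ that vanishes on some interval $(-\infty,t_0]$ and is strictly increasing and unbounded on $[t_0,\infty)$. Let $r':\mathbb R_+\to[t_0,\infty)$ be its inverse, and let $r$ be a primitive of $r'$. We define
$$y_\psi(x)=\operatorname*{argmax}_{y\in P}\ \langle x,y\rangle-\sum_{i=1}^n r(y_i).\tag{1}$$
Since $r$ is strictly convex and superlinear, the maximizer exists and is unique. It is the gradient of the optimal value, which is a convex function of $x$.

The constraints are linear, so the KKT conditions are necessary and sufficient. They say that, for some multiplier $u$,
$$y=\psi(z),\qquad z=x-A^\top u,\qquad Ay=b.\tag{2}$$

**The degeneracy.** Suppose that $\psi$ is $C^1$, and let $D=\operatorname{diag}(\psi'(z))$. This matrix depends only on $y$, and $D_i=0$ whenever $y_i=0$. Implicit differentiation of (2) requires inverting $ADA^\top$. For $q\times q$ assignments, this matrix has size $2q-1$, but its rank at a permutation matrix is at most $q$. In general $u$ is not even unique.

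**Flat activations.** We require the higher derivatives of $\psi$ to be small wherever $\psi'$ is small.

> **Definition 2** (Flatness). Write $a>0$ as $a=\ell+\alpha$, with $\ell\ge0$ an integer and $\alpha\in(0,1]$. An activation $\psi\in C^{\ell+1}$ is *$a$-flat* with constant $K\ge1$ if $\psi^{(\ell+1)}$ is $\alpha$-Hölder with constant $K$, and
> $$|\psi^{(j+1)}|\le K\,(\psi')^{1-j/a}\qquad\text{for }1\le j\le\ell .$$

We can now state our main result.

> **Theorem 1** (Smoothness without nondegeneracy). Let $\psi$ be $a$-flat. For every nonempty $P$ in standard form, $y_\psi$ is $C^{\ell+1,\alpha}$ on all of $\mathbb R^n$. There is a constant $C$, depending only on $a$ and $K$, such that
> $$\|\nabla^N (y_\psi)_i(x)\|\le C\,\Lambda^{2N-1}D_i^{\,1-(N-1)/a}\qquad(1\le N\le\ell+1),$$
> $$\|\nabla^{\ell+1}y_\psi(x)-\nabla^{\ell+1}y_\psi(x')\|\le C\,\Lambda^{2\ell+4}\,\|x-x'\|_\infty^\alpha .$$
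> At every $x$, the Jacobian is given in terms of the pseudoinverse by
> $$\nabla y_\psi(x)=D-DA^\top(ADA^\top)^{+}AD.\tag{3}$$

The proof is in Appendices A.2 and A.3. Its idea is to give each coordinate its own length scale $s_i=D_i^{1/a}$. The derivatives of $z_i$ may blow up near a degenerate point. We show that they blow up no faster than $s_i^{1-N}$, however small the other scales are. Composing with a flat $\psi$ then cancels this singularity.

> **Corollary 1** ($p$-norms). Let $1<p<2$, and write $\frac1{p-1}=N+\alpha$ with $N$ an integer and $\alpha\in(0,1]$. For every nonempty $P$ in standard form, the maximizer of $\langle x,y\rangle-\frac1p\|y\|_p^p$ is $C^{N,\alpha}$ in $x$. This order is sharp already when $P$ is a segment.

For example, with $p=3/2$ the regularized transport plan has a Lipschitz Jacobian with respect to the cost matrix, for all marginals. With $p=4/3$ it has a Lipschitz second derivative.

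**An infinitely differentiable operator.** Let $e(t)=\exp(-1/t)$ for $t>0$, and $e(t)=0$ otherwise. Define
$$\psi_\infty(t)=\int_{-\infty}^t\frac{e(1+s)}{e(1+s)+e(1-s)}\,ds .$$
This is a smoothed ReLU in the style of Chen & Mangasarian (1996). It equals $t_+$ for $|t|\ge1$ and satisfies $0\le\psi_\infty'\le1$.

> **Corollary 2** (Smooth and sparse argmax). Let $P\subseteq[0,1]^n$ be in standard form, and let $\lambda>0$. The map $x\mapsto y_{\psi_\infty}(x/\lambda)$ is $\lambda$-sparse, $C^\infty$, and the gradient of a convex function. Its $N$-th derivative is bounded by $C_N\Lambda^{2N-1}\lambda^{-N}$, where $C_N$ depends only on $N$.

Any polytope in standard form can be placed in $[0,1]^n$ by rescaling $b$, which leaves $\kappa$ unchanged. The operator is also equivariant under every permutation of coordinates that preserves $P$. Both corollaries are proved in Appendix A.4.

**Conditioning is necessary.** One might hope that a better construction would remove $\kappa$ from these bounds. The next result rules this out, even for maps that do not come from a regularizer.

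> **Theorem 2** (Lower bound). For every $m\ge1$, there is a polytope $P\subseteq[0,1]^{3m+1}$ in standard form, with $\kappa\le32\cdot48^m$, that has the following property. If a $\lambda$-sparse map into $P$ has an $L$-Lipschitz Jacobian, then
> $$L\ \ge\ \frac{2^m}{18\lambda^2}\ \ge\ \frac{\kappa^{1/6}}{36\lambda^2}.$$

In the proof (Appendix A.5), sparsity forces the output along a path with $2^m$ edges, and differentiability forces it to stop at every corner.

**Convex layers.** Theorem 1 also applies to nonlinear objectives. Let $F(\theta,y)$ be $C^\infty$ on the whole space, with bounded derivatives of each positive order, and $\mu$-strongly monotone in $y$. Let $y^\star(\theta)\in P$ solve
$$\langle F(\theta,y^\star),\,y-y^\star\rangle\ge0\quad\text{for all }y\in P.\tag{4}$$
When $F$ is a gradient in $y$, this is a strongly convex program. Quadratic layers correspond to $F=Hy-\theta$ with $H\succ0$.

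Let $\Pi_\delta$ be the operator (1) for the activation $\delta\psi_\infty(t/\delta)$. It is a smooth version of the Euclidean projection onto $P$.

> **Theorem 3** (Removing kinks). Under these assumptions, for each $\delta\in(0,1]$, the equation $y=\Pi_\delta(y-F(\theta,y))$ has a unique solution $y_\delta(\theta)\in P$, which is $C^\infty$ in $\theta$. Moreover:
>
> 1. $y_\delta(\theta)$ solves (4) exactly after $F$ is shifted by a vector in $[-\delta,0]^n$, and $\|y_\delta-y^\star\|_2\le\delta\sqrt n/\mu$.
> 2. $\|\nabla^Ny_\delta\|\le C\delta^{1-N}$ for each $N\ge1$, with $C$ independent of $\delta$, $\theta$ and $b$.
> 3. $y_\delta(\theta)=y^\star(\theta)$ whenever some KKT multiplier $\nu$ of the constraints $y\ge0$ satisfies $\max(y_i^\star,\nu_i)\ge\delta$ for all $i$.

No linear independence of the active constraints is needed. The order $\delta^{1-N}$ is optimal for approximations with error $O(\delta)$, already when $y^\star(\theta)=\theta_+$. See Appendix A.6 for both proofs.

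## 5. Algorithms

**Forward pass.** Problem (1) is a separable convex program with the same constraints as the LP. Equivalently, one minimizes the smooth unconstrained function
$$u\mapsto\langle b,u\rangle+\sum_i\Psi\big((x-A^\top u)_i\big),\qquad\Psi'=\psi,$$
and recovers $y$ from (2).

**Differentiation.** By (3), multiplying the symmetric Jacobian by a vector $v$ takes one least-squares solve. Find any $w$ with $ADA^\top w=ADv$, and return $D(v-A^\top w)$. Only the columns of $A$ in the support of $y$ are involved. The result is the true derivative even when the system is singular.

**Example.** For top-$k$, adding the slacks gives the regularizer $\frac1p\sum_i\big(y_i^p+(1-y_i)^p\big)$. With $p=3/2$, the solution is
$$y_i=\tfrac12+\tfrac12\,t_i\sqrt{2-t_i^2},\qquad t_i=\operatorname{clip}(x_i-\tau,-1,1),$$
where $\tau$ is chosen so that $\sum_iy_i=k$. Bisection on $\tau$ costs $O(n)$ per step. This mask is sparse, is permutation equivariant, and has a Lipschitz Jacobian everywhere.

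**Exponentially many facets.** The standard form can be too large to write down. An important case is the base polytope of a submodular function $\varphi$ on $[n]$ with $\varphi(\emptyset)=0$. This class includes permutahedra and all matroid base polytopes.

Here we use perturbation, with noise of very low dimension. Let $v(x)$ be the optimal vertex returned by the greedy algorithm (Edmonds, 1970). Let $\omega(t)\propto\prod_{j=1}^m(1-t_j^2)_+^m$ be a probability density on $\mathbb R^m$.

> **Theorem 4** (Submodular polytopes). Fix $m\ge2$. For each $n\ge2$, one can deterministically construct in polynomial time a rational matrix $U\in\mathbb R^{n\times m}$ such that, for every submodular $\varphi$ and every $\lambda>0$, the operator
> $$y(x)=\int_{\mathbb R^m}v(x+\lambda Ut)\,\omega(t)\,dt$$
> has the following properties.
>
> 1. It is $\lambda$-sparse, and it is the gradient of a convex function.
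> 2. It is $C^{m-1,1}$. For $1\le N\le m$, its $N$-th derivative is bounded by $n^{c_m}\lambda^{-N}\max|\varphi|$, almost everywhere when $N=m$. The exponent $c_m$ depends only on $m$.
> 3. It can be evaluated exactly with $n^{O(m)}$ arithmetic operations and calls to $\varphi$.

In particular, two-dimensional noise gives a Lipschitz Jacobian at every input, however many coordinates are tied. The proof is in Appendix A.7.

## 6. Discussion

**Why flatness matters.** Smoothness of $\psi$ alone does not give Theorem 1. Take a $C^\infty$ activation equal to $1+t^3$ near $0$, and let $P=\{y\in\mathbb R^3_+:\sum_iy_i=3\}$. Near $x=0$,
$$y_\psi=\mathbf 1+\tfrac14\nabla g,\qquad g(x)=\min_\tau\sum_i(x_i-\tau)^4 .$$
If $y_\psi$ were $C^3$, the homogeneous function $g$ would be a quartic form. Being symmetric and invariant under shifts along $\mathbf 1$, it would be a multiple of $\big(\sum_i(x_i-\bar x)^2\big)^2$. Then $g(1,0,-1)=2$ would force $g(1,0,0)=2/9$, whereas $g(1,0,0)=2/(1+2^{1/3})^3$.

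**Dependence on the constraints.** Our results keep $A$ and $b$ fixed, and smoothness in $b$ is incompatible with Definition 1. On $\{y\ge0:y_1-y_2=b\}$ with $x=(-2\lambda,-2\lambda)$, every $\lambda$-sparse operator returns $(b_+,(-b)_+)$.

**Limitations.** We have not optimized the exponents in our bounds, and we report no experiments. The operator of Theorem 4 need not be equivariant, and its cost grows quickly with $m$. We leave open whether worst-case polynomial time and polynomial derivative bounds are possible for all 0/1 polytopes given by a solver, under a weaker notion of sparsity.

## 7. Conclusion

Differentiability and exact sparsity are compatible for every linear program. It suffices to regularize every slack with a flat activation. The resulting layer is smooth in the cost, and the usual least-squares backward pass is correct at every input, including the degenerate ones that sparsity creates.

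## References

- Agrawal, A., Amos, B., Barratt, S., Boyd, S., Diamond, S., Kolter, J. Z. Differentiable convex optimization layers. *NeurIPS*, 2019.
- Amos, B., Kolter, J. Z. OptNet: differentiable optimization as a layer in neural networks. *ICML*, 2017.
- Ben-Tal, A., Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., Bach, F. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- Blondel, M., Seguy, V., Rolet, A. Smooth and sparse optimal transport. *AISTATS*, 2018.
- Blondel, M., Teboul, O., Berthet, Q., Djolonga, J. Fast differentiable sorting and ranking. *ICML*, 2020.
- de Boor, C., Höllig, K., Riemenschneider, S. *Box Splines*. Springer, 1993.
- Chen, C., Mangasarian, O. L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.*, 1996.
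- Cuturi, M. Sinkhorn distances. *NeurIPS*, 2013.
- Dikin, I. I. On the convergence of an iterative process. *Upravlyaemye Sistemy*, 1974.
- Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- Ekbatani, F., Natura, B., Végh, L. A. Circuit imbalance measures and linear programming. *Surveys in Combinatorics*, 2022.
- Facchinei, F., Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
- Fiacco, A. V. Sensitivity analysis for nonlinear programming using penalty methods. *Math. Program.*, 1976.
- Holmes, R., Kripke, B. Smoothness of approximation. *Michigan Math. J.*, 1968.
- Kiselman, C. O. How smooth is the shadow of a smooth convex body? *J. London Math. Soc.*, 1986.
- Klee, V., Minty, G. J. How good is the simplex algorithm? In *Inequalities III*, 1972.
- Lin, Z., Chen, R., Wang, Y. Smooth learning with hard constraints via Legendre-regularized policies. arXiv:2607.24007, 2026.
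- Mandi, J., Guns, T. Interior point solving for LP-based prediction+optimisation. *NeurIPS*, 2020.
- Mensch, A., Blondel, M. Differentiable dynamic programming for structured prediction and attention. *ICML*, 2018.
- Niculae, V., Martins, A. F. T., Blondel, M., Cardie, C. SparseMAP: differentiable sparse structured inference. *ICML*, 2018.
- Paulus, A., Geist, A. R., Musil, V., Hoffmann, S., Beker, O., Martius, G. SoftJAX & SoftTorch. arXiv:2603.08824, 2026.
- Peters, B., Niculae, V., Martins, A. F. T. Sparse sequence-to-sequence models. *ACL*, 2019.
- Pfrommer, D., et al. On the sample complexity of imitation learning for smoothed model predictive control. arXiv:2306.01914, 2023.
- Ray, K., Schmidt-Hieber, J. A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.*, 2017.
- Sander, M. E., Puigcerver, J., Djolonga, J., Peyré, G., Blondel, M. Fast, differentiable and sparse top-k: a convex analysis perspective. *ICML*, 2023.
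- Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- Todd, M. J. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 1990.
- Vivier-Ardisson, G., Sander, M. E., Parmentier, A., Blondel, M. Differentiable knapsack and top-k operators via dynamic programming. arXiv:2601.21775, 2026.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A. Proofs

### A.1. Unregularized slacks: proof of Proposition 1

The optimality conditions give $y_i=\min\big(1,(x_i-\tau)_+^{1/(p-1)}\big)$ for some $\tau$. Consider $x=(1+t,2^{1-p},2^{1-p})$.

For $t\ge0$, the choice $\tau=0$ gives $y=(1,\frac12,\frac12)$. For small $t<0$, we have $y_2=y_3=1-y_1/2$, where $y_1<1$ solves
$$y_1^{p-1}-(1-y_1/2)^{p-1}=1+t-2^{1-p}.$$
The left side has a finite, positive derivative at $y_1=1$. Hence, at $t=0$, the left derivative of $y_1$ is positive and its right derivative is zero. ∎

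### A.2. Scaled projections

The following lemma is a form of the Dikin–Stewart–Todd bound.

> **Lemma 1.** Let $D$ be diagonal and positive, and let $M=A^\top(ADA^\top)^{-1}A$. Then
> $$|M_{ij}|\le\frac{\kappa}{\max(D_i,D_j)}.$$
> In particular, every row and every column of $Q=I-MD$ has $\ell_1$ norm at most $\Lambda$.

*Proof.* Let $A'$ be obtained from $A$ by adding its $j$-th column $a_j$ to its $i$-th column. The matrix determinant lemma gives
$$\det(A'DA^\top)=(1+D_iM_{ij})\det(ADA^\top).$$
Expanding both determinants by the Cauchy–Binet formula and applying Cramer's rule, we get
$$D_iM_{ij}=\sum_{B\ni i}w_B\,(A_B^{-1}a_j)_i,\qquad w_B=\frac{\det(A_B)^2\prod_{k\in B}D_k}{\det(ADA^\top)}.$$
The weights $w_B$ form a probability distribution on bases, so $|D_iM_{ij}|\le\kappa$. Since $M$ is symmetric, we also have $|D_jM_{ij}|\le\kappa$. ∎

### A.3. Smoothness: proof of Theorem 1

Throughout, $C$ denotes constants that depend only on $a$ and $K$.

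**Step 1: a nondegenerate approximation.** For $\varepsilon\in(0,1]$, let $\psi_\varepsilon(t)=\psi(t)+\varepsilon t$. This function satisfies the inequalities of Definition 2 with the same $K$, because the exponents $1-j/a$ are positive.

The equation $A\psi_\varepsilon(x-A^\top u)=b$ is the stationarity condition of a strongly convex function of $u$. It therefore has a unique solution $u_\varepsilon(x)$, which is $C^{\ell+1}$ by the implicit function theorem. Set $z_\varepsilon=x-A^\top u_\varepsilon$ and $y_\varepsilon=\psi_\varepsilon(z_\varepsilon)$.

Fix $x$, and let $(y,z)$ satisfy (2). Since $y_\varepsilon-y\in\ker A$ and $z_\varepsilon-z\in\operatorname{range}A^\top$,
$$0=\langle\psi(z_\varepsilon)-\psi(z),z_\varepsilon-z\rangle+\varepsilon\langle z_\varepsilon,z_\varepsilon-z\rangle .$$
The first term is nonnegative, so $\|z_\varepsilon\|_2\le\|z\|_2$. Every cluster point of $z_\varepsilon$ as $\varepsilon\to0$ satisfies (2). It follows that $y_\varepsilon(x)\to y_\psi(x)$, and that $\psi_\varepsilon'(z_\varepsilon)$ converges to the diagonal of $D$.

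In Steps 2 and 3 we drop the index $\varepsilon$. We write $D_i=\psi_\varepsilon'(z_i)>0$ and $s_i=D_i^{1/a}$, and take $M$ and $Q$ from Lemma 1. Flatness reads
$$|\psi^{(j+1)}(z_i)|\le Ks_i^{a-j}\qquad(1\le j\le\ell).$$

**Step 2: each coordinate is singular only at its own scale.** We claim that
$$\|\nabla^Nz_i\|\le C\Lambda^{2N-1}s_i^{1-N}\qquad(1\le N\le\ell+1).\tag{5}$$
Differentiating $Ay=b$ once gives $\nabla z=Q$, so the case $N=1$ follows from Lemma 1.

Let $N\ge2$, and assume (5) for lower orders. Fix directions $h_1,\dots,h_N$ with $\|h_k\|_\infty\le1$. For $S\subseteq[N]$, let $\partial_S$ denote differentiation along the $h_k$ with $k\in S$. Faà di Bruno's formula gives
$$\partial_{[N]}y_j=D_j\,\partial_{[N]}z_j+E_j,\qquad E_j=\sum_{|\pi|\ge2}\psi^{(|\pi|)}(z_j)\prod_{S\in\pi}\partial_Sz_j,\tag{6}$$
where $\pi$ ranges over the partitions of $[N]$ into at least two blocks. By flatness and the induction hypothesis, the term indexed by $\pi$ is at most
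$$C\,s_j^{a+1-|\pi|}\cdot\Lambda^{2N-|\pi|}s_j^{|\pi|-N}$$
in absolute value. Hence $|E_j|\le C\Lambda^{2N-2}s_j^{a+1-N}$.

Since $N\ge2$, we have $\partial_{[N]}z\in\operatorname{range}A^\top$. We also have $A\,\partial_{[N]}y=0$. Together with (6), these two facts give
$$\partial_{[N]}z=-ME,\qquad\partial_{[N]}y=Q^\top E.\tag{7}$$
Now $a+1-N\ge\alpha>0$, so Lemma 1 yields
$$|M_{ij}|\,s_j^{a+1-N}\le\kappa\,\frac{s_j^{a+1-N}}{\max(s_i,s_j)^a}\le\kappa\max(s_i,s_j)^{1-N}\le\kappa\,s_i^{1-N}.$$
Summing over $j$ proves (5). Substituting into (6), or using $\nabla y=DQ$ when $N=1$, we obtain
$$\|\nabla^Ny_i\|\le C\Lambda^{2N-1}s_i^{a+1-N}.\tag{8}$$

**Step 3: the Hölder estimate.** Let $\rho=\|x-x'\|_\infty$. Each $z_j$ changes by at most $\Lambda\rho$ between $x$ and $x'$.

Suppose first that $\ell=0$. Regard $J=\nabla y=D-DMD$ as a function of the positive diagonal matrix $D$. From $dM=-M\,dD\,M$ we get $dJ=Q^\top dD\,Q$. Integrating along the segment from $D(x)$ to $D(x')$ and using Lemma 1 gives
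$$\|J(x)-J(x')\|\le\Lambda^2K(\Lambda\rho)^\alpha .$$

Now suppose that $\ell\ge1$, and let $N=\ell+1$. Since $Q_{ji}=\partial z_j/\partial x_i$, equations (6) and (7) express $\partial_{[N]}y_i$ as a sum of at most $Cn$ terms
$$T=\frac{\partial z_j}{\partial x_i}\;\psi^{(|\pi|)}(z_j)\prod_{S\in\pi}\partial_Sz_j .$$
Each term involves a single coordinate $z_j$, differentiated at most $\ell$ times. Multiplying the bounds on its factors gives $|T|\le C\Lambda^{2N-1}s_j^\alpha$. The flatness bound on $\psi''$ shows that $s_j$ is $K\Lambda$-Lipschitz in $x$. Put $s=s_j(x)$.

*Case $s\le2K\Lambda\rho$.* Then $s_j(x')\le3K\Lambda\rho$. Both $|T(x)|$ and $|T(x')|$ are therefore at most $C\Lambda^{2N}\rho^\alpha$.

*Case $s>2K\Lambda\rho$.* Then $s_j\in[s/2,3s/2]$ on the segment $[x,x']$. We compare the change in each factor of $T$ along this segment with the bound on that factor.

- A derivative of $z_j$ changes by at most $C\Lambda^2\rho/s$ times its bound, by (5) at the next order.
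- A factor $\psi^{(k)}(z_j)$ with $k\le\ell$ changes by at most $C\Lambda\rho/s$ times its bound, by flatness.
- The factor $\psi^{(\ell+1)}(z_j)$ changes by at most $K(\Lambda\rho)^\alpha$, which is $(\Lambda\rho/s)^\alpha$ times its bound $Ks^\alpha$.

Since $\Lambda\rho/s\le1$, all three ratios are at most $C\Lambda(\Lambda\rho/s)^\alpha$. Telescoping the product gives
$$|T(x)-T(x')|\le C\Lambda^{2N-1}s^\alpha\cdot\Lambda(\Lambda\rho/s)^\alpha\le C\Lambda^{2N+1}\rho^\alpha .$$

Summing over the terms and using $n\le\Lambda$ gives the Hölder constant $C\Lambda^{2N+2}=C\Lambda^{2\ell+4}$.

**Step 4: passing to the limit.** The maps $z_\varepsilon$ are $\Lambda$-Lipschitz and pointwise bounded, uniformly in $\varepsilon$. By (8) and Step 3, the maps $y_\varepsilon$ are therefore bounded in $C^{\ell+1,\alpha}$ on every ball. The Arzelà–Ascoli theorem and Step 1 show that $y_\varepsilon\to y_\psi$ in $C^{\ell+1}$ on every ball. Both estimates pass to the limit.

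Finally, fix $x$ and a vector $v$. We have $\nabla y_\varepsilon\,v=D_\varepsilon Q_\varepsilon v$. The vectors $Q_\varepsilon v$ are bounded and lie in $v+\operatorname{range}A^\top$. Taking a cluster point gives $\nabla y_\psi\,v=D(v-A^\top w)$ for some $w$ with $ADA^\top w=ADv$. Any two solutions of this system differ by an element of $\ker(DA^\top)$. We may thus take $w=(ADA^\top)^+ADv$, which proves (3). ∎

### A.4. Two activations: proof of Corollaries 1 and 2

**$p$-norms.** Here $\psi(t)=t_+^{a+1}$ with $a+1=1/(p-1)$. Direct differentiation shows that $\psi$ is $a$-flat, so Theorem 1 applies.

For sharpness, take $P=\{y\ge0:y_1+y_2=1\}$ and put $\tau=x_1-x_2+1$. Then $y_1=0$ for $\tau\le0$. For small $\tau>0$,
$$y_1^{p-1}+1-(1-y_1)^{p-1}=\tau,$$
so $y_1\sim\tau^{1/(p-1)}$. A function of higher Hölder order that vanishes for $\tau\le0$ would be $o(\tau^{1/(p-1)})$.

**The activation $\psi_\infty$.** As $t\downarrow-1$, the derivative $\psi_\infty'(t)$ is comparable to $e(1+t)$, and
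$$|\psi_\infty^{(j+1)}(t)|\le C_j(1+t)^{-2j}\,\psi_\infty'(t).$$
On any interval $[-1+c,\infty)$ with $c>0$, the function $\psi_\infty'$ is bounded below and each of its derivatives is bounded. Hence $\psi_\infty$ is $a$-flat for every $a$. Theorem 1 with $a=N$, together with $D_i\le1$, gives the derivative bounds.

By first-order optimality, $y=y_{\psi_\infty}(x/\lambda)$ maximizes $\langle x-\lambda r'(y),\cdot\rangle$ over $P$. Since $r'$ maps $[0,1]$ onto $[-1,1]$, the operator is $\lambda$-sparse. ∎

### A.5. Lower bound: proof of Theorem 2

We use a deformed product in the spirit of Klee & Minty (1972), built from iterates of the tent map $T(s)=\min(2s,2-2s)$ as in Yarotsky (2017).

**The polytope.** Consider the points $(g_0,\dots,g_m)$ satisfying $0\le g_j\le T(g_{j-1})$ for $1\le j\le m$. All their coordinates lie in $[0,1]$. Let $\eta=8^{-m}/32$, and let $P$ be this polytope written in the $3m+1$ coordinates
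$$g_0,\qquad \eta g_j,\qquad\eta(2g_{j-1}-g_j),\qquad\eta(2-2g_{j-1}-g_j)\qquad(1\le j\le m).$$
Without the factors $\eta$, the constraint matrix is integral and has $2m$ rows of Euclidean norm $\sqrt6$. By Cramer's rule and Hadamard's inequality, its circuit imbalance is at most $6^m$. Rescaling the columns multiplies this by at most $1/\eta$. Thus $\kappa\le32\cdot48^m$, which implies $2^m\ge\kappa^{1/6}/2$.

**Sparsity forces a path.** Let $x(\theta)$ put cost $\theta$ on $g_0$, cost $\lambda8^{-j}/\eta$ on $\eta g_j$, and cost zero on the other coordinates. Up to a constant, any $x'$ within $\lambda$ of $x(\theta)$ defines an objective $\sum_jc_jg_j$ with
$$|c_0-\theta|\le2\lambda,\qquad|c_j-\lambda8^{-j}|\le7\lambda\eta\le\tfrac14\lambda8^{-j}\quad(j\ge1).$$
In particular, for every $j\ge0$,
$$\sum_{i>j}2^{i-j}c_i\le\tfrac5{12}\lambda8^{-j}.\tag{9}$$

We claim that every maximizer satisfies $g_j=T(g_{j-1})$ for all $j\ge1$. If not, take the largest $j$ at which equality fails. Increase $g_j$ slightly, and update the later coordinates by applying $T$. The point stays feasible. Since $T$ is $2$-Lipschitz and $c_j\ge\frac34\lambda8^{-j}$, inequality (9) shows that the objective increases, a contradiction.

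Along this path, the slope of the objective in $g_0$ differs from $\theta$ by less than $3\lambda$, by (9) with $j=0$. The output of a $\lambda$-sparse map at $x(\theta)$ therefore satisfies
$$g_m(\theta)=T^m(g_0(\theta)),\qquad g_0(-3\lambda)=0,\qquad g_0(3\lambda)=1 .$$

**Differentiability forces stops.** Suppose that $g_0(\theta)$ is a multiple of $2^{-m}$. Then $g_m(\theta)\in\{0,1\}$ is an extremum, so $g_m'(\theta)=0$. For nearby $\theta'$,
$$|g_m(\theta')-g_m(\theta)|=2^m|g_0(\theta')-g_0(\theta)|,$$
and hence $g_0'(\theta)=0$.

Consider the first times in $[-3\lambda,3\lambda]$ at which $g_0$ reaches $0,2^{-m},\dots,1$. Two consecutive ones are at distance $h\le6\lambda2^{-m}$. Since $g_0'$ is $L$-Lipschitz and vanishes at the earlier one, $2^{-m}\le Lh^2/2$. This gives $L\ge2^m/(18\lambda^2)$. ∎

### A.6. Convex layers: proof of Theorem 3

**Existence and error.** Let $r_\delta$ be the regularizer of $\Pi_\delta$, and put $\zeta(t)=r_\delta'(t)-t$ for $t\ge0$. The activation is $1$-Lipschitz, so $\zeta$ is nondecreasing. It is continuous, equals $-\delta$ at $0$, and vanishes on $[\delta,\infty)$.

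By the optimality condition for $\Pi_\delta$, the fixed-point equation is equivalent to (4) with $F(\theta,y)$ replaced by $F(\theta,y)+\zeta(y)$. A continuous, strongly monotone variational inequality on a nonempty closed convex set has a unique solution (Facchinei & Pang, 2003, Theorem 2.3.3). Adding the inequalities for $y_\delta$ and $y^\star$ gives
$$\mu\|y_\delta-y^\star\|_2^2\le\langle\zeta(y_\delta),y^\star-y_\delta\rangle,$$
which proves the first claim.

**Smoothness.** The map $\Pi_\delta(x)$ equals $\delta\,y_{\psi_\infty}(x/\delta)$, where the latter operator has right-hand side $b/\delta$. The bounds of Theorem 1 do not depend on $b$, so $\|\nabla^N\Pi_\delta\|\le C\delta^{1-N}$. By (3), the Jacobian $J$ of $\Pi_\delta$ satisfies $0\preceq J\preceq I$.

Let $W=\nabla_yF$. The linearization of the fixed-point equation is $I-J(I-W)$. Suppose that it maps $v$ to $f$, so that $v-f=J(v-Wv)$. Since $J\succeq J^2$, we have $\langle v-f,f-Wv\rangle\ge0$. Hence
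$$\mu\|v\|_2^2\le\langle v,Wv\rangle\le(1+\|W\|_2)\,\|v\|_2\|f\|_2 .$$
The linearization thus has a uniformly bounded inverse. The implicit function theorem and uniqueness show that $y_\delta$ is $C^\infty$, with uniformly bounded first derivative.

For $N\ge2$, differentiate the fixed-point equation $N$ times and argue by induction. The derivatives of $y_\delta-F(\theta,y_\delta)$ of order $j<N$ are $O(\delta^{1-j})$. A term containing $\nabla^k\Pi_\delta$ with $k\ge2$ is therefore $O(\delta^{1-k}\delta^{k-N})=O(\delta^{1-N})$. The other terms not involving $\nabla^Ny_\delta$ contain $J\nabla^kF$ with $k\ge2$, and are $O(\delta^{k-N})$. Inverting the linearization proves the second claim.

**Exactness.** Let $\nu=F(\theta,y^\star)+A^\top u\ge0$ be a multiplier with $\nu_iy_i^\star=0$ and the stated margin. Put
$$z=y^\star-\nu=\big(y^\star-F(\theta,y^\star)\big)-A^\top u .$$
Then $|z_i|\ge\delta$ for all $i$, so $\delta\psi_\infty(z/\delta)=z_+=y^\star$. By (2), $y^\star$ is the fixed point.

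**Optimality of the order.** Suppose that $g\in C^N$ and $|g(\theta)-\theta_+|\le\delta$ for all $\theta$. The $N$-th finite difference of $g$ at the points $-(N-1)h,\dots,0,h$ is at least $h-2^N\delta$. It is also at most $h^N\sup|g^{(N)}|$. Taking $h=2^{N+1}\delta$ gives $\sup|g^{(N)}|\ge c_N\delta^{1-N}$ with $c_N>0$. ∎

### A.7. Submodular polytopes: proof of Theorem 4

Here "polynomial" means polynomial in $n$ for fixed $m$.

**The noise matrix.** We construct $G_1,\dots,G_n\in\mathbb Z^m$ with the following property: for every forest on $[n]$ with at most $m$ edges, the vectors $G_i-G_j$ indexed by its edges are linearly independent.

Suppose that $G_1,\dots,G_{i-1}$ have been chosen. Consider a forest on $[i]$ in which $i$ has a neighbor $j$. Reattaching the other neighbors of $i$ to $j$ gives a forest with the same span, in which $i$ is a leaf. It is therefore enough for $G_i$ to avoid every set $G_j+V$, where $V$ is spanned by at most $m-1$ earlier differences.

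There are at most $n^{2m-1}$ such proper affine subspaces. Each meets the curve $(\tau,\tau^2,\dots,\tau^m)$ in at most $m$ points. Testing the integers $1\le\tau\le mn^{2m-1}+1$ thus finds a valid $G_i$ with polynomially bounded entries.

Let $U$ have rows $\gamma G_i$, where $\gamma^{-1}=n\max_i\|G_i\|_1$. Then $\|Ut\|_\infty\le1/n$ on the support of $\omega$.

**Sparsity and convexity.** Sort $x$, and cut it into groups at every gap larger than $2\lambda/n$. Each group has range less than $2\lambda$. Let $x'$ replace each coordinate by the midpoint of its group, so that $\|x'-x\|_\infty\le\lambda$.

For $t$ in the support of $\omega$, any permutation that sorts $x+\lambda Ut$ also sorts $x'$. All the greedy vertices being averaged are therefore optimal for $x'$, and so is $y(x)$.

The rows of $U$ are distinct, so $x+\lambda Ut$ has no ties for almost every $t$. Hence $y$ is the gradient of the convex function $\int f(x+\lambda Ut)\,\omega(t)\,dt$, where $f$ is the support function of the polytope.

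**Smoothness of the weights.** Write $y=\sum_\sigma\Phi_\sigma v_\sigma$, where $v_\sigma$ is the greedy vertex of the permutation $\sigma$. With $H$ the Heaviside function,
$$\Phi_\sigma=\int\omega(t)\prod_{j=1}^{n-1}H(\beta_j+\langle c_j,t\rangle)\,dt,$$
where
$$c_j=G_{\sigma_j}-G_{\sigma_{j+1}},\qquad\beta_j=\frac{x_{\sigma_j}-x_{\sigma_{j+1}}}{\gamma\lambda}.$$
Any $m$ or fewer of the $c_j$ are linearly independent.

Replace $H$ by a smooth nondecreasing approximation $H_\varepsilon$ with values in $[0,1]$. For $S\subseteq[n-1]$ and a function $\chi$ supported in $[-1,1]^m$, define
$$I(S,\chi)=\int\chi(t)\prod_{j\in S}H_\varepsilon'(\beta_j+\langle c_j,t\rangle)\prod_{j\notin S}H_\varepsilon(\beta_j+\langle c_j,t\rangle)\,dt .$$
If $|S|\le m$, we can complete $(c_j)_{j\in S}$ to a basis using coordinate vectors. The resulting integer matrix has determinant at least $1$ in absolute value. Changing variables gives, uniformly in $\varepsilon$ and $\beta$,
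$$|I(S,\chi)|\le2^m\|\chi\|_\infty .\tag{10}$$

We now differentiate in $\beta_j$. If $j\notin S$, then $\partial_{\beta_j}I(S,\chi)=I(S\cup\{j\},\chi)$. If $j\in S$, Cramer's rule provides a polynomially bounded vector $\xi$ with $\langle c_i,\xi\rangle=\mathbf 1_{i=j}$ for all $i\in S$. The derivative of the integrand along $\xi$ integrates to zero, so
$$\partial_{\beta_j}I(S,\chi)=-I(S,\partial_\xi\chi)-\sum_{i\notin S}\langle c_i,\xi\rangle\,I(S\cup\{i\},\chi).$$

By induction, every derivative of $I(\emptyset,\omega)$ of order $1\le N\le m$ is a combination of terms $I(S,\chi)$ whose coefficients have polynomially bounded total size. In these terms $|S|\le N$, and $\chi$ is a derivative of $\omega\in C^{m-1}$ of order at most $N-1$. By (10), all these derivatives are polynomially bounded. Letting $\varepsilon\to0$ shows that $\Phi_\sigma$ is $C^{m-1,1}$, and that its $N$-th derivative in $x$ is bounded by $\operatorname{poly}(n)\lambda^{-N}$.

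**Summing over permutations.** For each $x$, the permutations with $\Phi_\sigma(x)>0$ correspond to distinct cells of an arrangement of $\binom n2$ hyperplanes in $\mathbb R^m$. There are at most $n^{2m}$ of them.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Applying this repeatedly, all derivatives of $\Phi_\sigma$ of order at most $m$ vanish almost everywhere on $\{\Phi_\sigma=0\}$. So at almost every $x$, at most $n^{2m}$ permutations contribute to $\nabla^Ny$. Since $\|v_\sigma\|_\infty\le2\max|\varphi|$, the stated bounds hold almost everywhere. For $N<m$, they hold everywhere by continuity.

**Evaluation.** Enumerate and triangulate the cells of the arrangement inside $[-1,1]^m$. For each cell, run the greedy algorithm once and integrate the polynomial $\omega$ exactly. For fixed $m$, this takes $n^{O(m)}$ arithmetic operations and calls to $\varphi$. ∎
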